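\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SFD}{\mathrm{SFD}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\same}{\mathit{eq}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\cc}[2]{u\approx #1\,\|\,#2}

\title{Induction Orderings for Fixed Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed domain superposition calculus of Horbach and Weidenbach has an
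induction rule whose only hypothesis is the conjecture itself. The rule takes an
arbitrary well-founded ordering of the minimal model as a parameter. We ask which
orderings finite proofs need, for conjectures $\forall x.\Phi(x)$ with one variable
and quantifier-free $\Phi$.

If there are no equations and all function symbols have arity at most one, the
length ordering proves everything that any ordering proves. It even proves
everything that follows by induction on arbitrary first-order formulas built from
$\Phi$ and equality. If there are no equations and some symbol has higher arity,
decidable orderings of height at most $\omega$ suffice, but no effective list of
them does: the existence of a suitable ordering is $\Sigma^0_3$-complete, although
fixed domain validity is in $\Pi^0_2$. For definite clauses with equations, the
problem is $\Pi^1_1$-complete and the heights needed are unbounded in the
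computable ordinals. One fixed equation is enough for this.
\end{abstract}

\section{Introduction}

A conjecture $\forall x.\Phi(x)$ follows from a clause set $N$ over the fixed
domain given by a signature $\Sigma$, written $N\models_\Sigma\forall x.\Phi(x)$,
if it is true in every Herbrand model of $N$ over $\Sigma$. The calculus of
Horbach and Weidenbach~\cite{HW10} proves such a statement by excluding the
possible counterexamples pattern by pattern. This can take infinitely many steps,
so they add an induction rule. The rule assumes that the counterexample is
minimal. While a pattern $l$ is examined, it supplies $\Phi(r)$ for terms $r$ that
are smaller than $l$. The hypothesis cannot be generalized or strengthened. The
only freedom lies in the meaning of ``smaller'', for which any well-founded
ordering on the elements of the minimal model may be taken.

This freedom matters. Let the term $f(s^i(0),s^j(0))$ describe two piles of $i$
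and $j$ tokens, and let the predicates $P$ and $Q$ say that the left and the right
pile, respectively, can be emptied by moving tokens across:
\[
  P(f(x,s(y)))\to P(f(s(x),y)),\qquad Q(f(s(x),y))\to Q(f(x,s(y))).
\]
Let $N_{\mathrm{pile}}$ consist of these two clauses and of facts stating that $P$
holds for all terms not of the form $f(s(x),y)$, and $Q$ for all terms not of the
form $f(x,s(y))$. The rule proves $\forall x.P(x)$ if we compare left piles, and
$\forall x.Q(x)$ if we compare right piles. We will see that no ordering proves
both, and that no ordering proves their conjunction (Example~\ref{ex:piles}).

So which orderings does the rule need? One may hope that a prover could get by
with a stock of standard orderings, or at least with an enumerable one. The
following table summarizes our answer for quantifier-free $\Phi$ in one variable.
The last column gives the difficulty of telling whether some ordering admits a
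finite proof.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
problems & orderings needed & provability\\ \hline
no equations, maximal arity $1$ & the length ordering & $\Sigma^0_1$-complete\\
no equations, maximal arity $\geq 2$ & decidable, of height $\leq\omega$
  & $\Sigma^0_3$-complete\\
definite clauses with equations & heights unbounded in $\omega_1^{\mathrm{CK}}$
  & $\Pi^1_1$-complete
\end{tabular}
\end{center}

For numbers and words, the rule is stronger than it looks. An argument may use
lemmas, nested inductions and quantifiers. As long as its induction formulas
mention the predicates of $N$ only through $\Phi$, it can be replaced by a single
induction on $\Phi$ along length (Theorem~\ref{thm:words}). For trees, finding out
whether a suitable ordering exists is strictly harder than finding out whether the
conjecture is valid (Theorem~\ref{thm:trees}). Finally, the equation
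$\same(y,y)\approx\yes$ can force a finite proof to use an ordering of height
beyond $\varepsilon_0$, or beyond any other computable ordinal
(Theorem~\ref{thm:equation}).

Section~\ref{sec:schemes} extracts the logical content of a derivation.
Sections~\ref{sec:free} and~\ref{sec:equations} treat problems without and with
equations. Earlier work is discussed in Section~\ref{sec:conclusion}.

\section{Preliminaries}

We follow \cite{BG94,HW10} for superposition and \cite{Rogers67} for the
arithmetical and analytical hierarchies.

\subsection*{Terms and Clauses}

A signature $\Sigma$ is a finite set of function symbols that contains a constant.
Predicate symbols are kept separate. We write $\T(\Sigma)$ for the algebra of
ground terms and $\T(\Sigma,Y)$ for the algebra of terms with variables in $Y$.
Constants and variables have height $0$. A formula or clause set is
\emph{predicative} if it contains no equation between such terms. A clause is
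\emph{definite} if it has exactly one positive literal.

A set $L$ of terms is \emph{covering} if every ground term is an instance of a
member of $L$. For finite $L$ this is decidable~\cite[Theorem~3.6]{HW10}. A
\emph{cut of depth $d$} arises from a ground term by replacing the subterms at
positions of length $d$ with distinct variables. Up to renaming there are finitely
many cuts of depth $d$, and every ground term is an instance of exactly one. If
such a cut has a common instance with a linear term $l$ of height less than $d$,
even over a larger signature, then it is an instance of $l$.

\subsection*{Induction Orderings}

Throughout, $N$ is a finite set of unconstrained clauses that is predicative or
definite. In the first case, the elements of its minimal model $\I_N$ are the
ground terms. In the second case, $\I_N$ is the least Herbrand model, and its
elements are congruence classes $[t]$. Neither domain depends on a saturation of
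$N$. We return to saturated sets after Theorem~\ref{thm:equation}.

An \emph{ordering} is a strict well-founded partial ordering $<$ on these
elements. Its \emph{height} is the least ordinal above the ranks of all elements.
For terms with variables, $r<l$ means that $[r\theta]<[l\theta]$ for all grounding
substitutions $\theta$.

\subsection*{The Calculus}

Let $\Phi(x)$ be quantifier-free with $x$ as its only variable. We use one
existential variable $u$. A constrained clause $\cc{t}{C}$ is true in a structure,
under a value for $u$, if the universal closure of $u\approx t\to C$ over the other
variables is true. An unconstrained clause has a fresh variable in place of $t$.
The negated conjecture is
\[
  H=\{\cc{x}{C}\mid C\text{ is a clause of the conjunctive normal form of }
  \neg\Phi(x)\}.
\]

The calculus $\SFD$ of \cite[Definition~3.1]{HW10} has six rules. Four are the
rules of standard superposition, with the usual restrictions given by a reduction
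ordering $\prec$ that is total on ground terms. They additionally unify the
constraints of their premises. An atom $P(\vec t\,)$ is treated as an equation
$P(\vec t\,)\approx\mathit{true}$ in a separate sort that has no variables. The
other two rules use equations to rewrite constraints. Of these we only need a
property that all six rules share: if the premises are true in a structure under
some value of $u$, then so is the conclusion.

For one variable, the \emph{induction rule} \cite[Definition~4.7]{HW10} takes a
\emph{pair} $(r,l)$ of terms with $r<l$ and derives from $H$ the constrained
clauses
\[
  \cc{l}{D},\qquad D\text{ a clause of the conjunctive normal form of }\Phi(r).
\]
The orderings $<$ and $\prec$ are unrelated.

\begin{definition}[Provability]
The formula $\Phi$ is \emph{provable from $N$ with $<$} if finitely many
inferences by $\SFD$ and the induction rule derive from $N\cup H$ the constrained
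clauses $\cc{l}{\Box}$ for all $l$ in some covering set $L$. It is \emph{provable}
if it is provable with some ordering.
\end{definition}

In \cite[Example~4.12]{HW10}, a derivation is accepted as soon as every element of
$\I_N$ contains an instance of a member of $L$. We call such a set \emph{weakly
covering}. The two notions agree for predicative $N$, and our results on finite
proofs with equations hold for both.

\section{From Derivations to Induction Schemes}\label{sec:schemes}

In this section we separate the role of the ordering from the details of the
calculus. Let $R$ be a set of pairs and $a$ an element of a $\Sigma$-algebra $A$.
We write
\[
  R^A(a)=\{r\gamma\mid (r,l)\in R,\ \gamma\text{ an assignment in }A,\
  l\gamma=a\}.
\]
Every homomorphism $h\colon A\to B$ maps $R^A(a)$ into $R^B(h(a))$. If $r<l$ for
all $(r,l)\in R$, then all elements of $R^{\I_N}(a)$ are smaller than $a$.

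\begin{lemma}\label{lem:sound}
Let $\cc{l}{\Box}$ be derived from $N\cup H$ using pairs from $R$. Let $\M$ be a
model of $N$ with underlying algebra $A$, and let $a$ be a value of $l$ in $A$. If
$\Phi$ holds in $\M$ for all elements of $R^A(a)$, then it holds for $a$.
\end{lemma}
\begin{proof}
Otherwise $N$, $H$ and all conclusions of the induction inferences are true in
$\M$ under $u\mapsto a$. Hence so is $\cc{l}{\Box}$. This is impossible, since $a$
is a value of $l$.
\end{proof}

For the opposite direction we lift ground refutations directly.%
\footnote{We do not use the completeness theorem \cite[Theorem~3.12]{HW10}, which
needs a restriction for non-linear constraints. Over $\{a,b\}$, the set consisting
of $\to a\approx b$ and $u\approx x,v\approx x\,\|\,\Box$ is saturated and its
constraint is not covering, yet it has no Herbrand model.}

\begin{lemma}\label{lem:lift}
Let $N_0$ and $\Phi$ be predicative. Let $l$ be a term and
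$S\subseteq\T(\Sigma,\var(l))$ a finite set such that
$N_0\models\bigwedge_{r\in S}\Phi(r)\to\Phi(l)$. From $N_0\cup H$ and the
conclusions for the pairs $(r,l)$ with $r\in S$, the calculus $\SFD$ derives some
$\cc{l'}{\Box}$ such that $l$ is an instance of $l'$.
\end{lemma}
\begin{proof}
Replace the variables of $l$ by distinct new constants, obtaining $l^*$ and $r^*$
for $r\in S$. For a ground term $t$ over the extended signature, let $t^\circ$ be
obtained by replacing the new constants with one fixed constant of $\Sigma$.
Compare $s$ and $t$ by comparing $s^\circ$ and $t^\circ$ with $\prec$, and break
ties by a total lexicographic path ordering. This defines a total ground reduction
ordering $\prec'$, and $s\prec t$ implies $s\theta\prec't\theta$ for all grounding
$\theta$.

Consider the ground clauses $C\theta$ such that $\cc{t}{C}$ is one of the given
constrained clauses and $t\theta=l^*$. They comprise all ground instances of $N_0$
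and the clauses of $\neg\Phi(l^*)$ and of all $\Phi(r^*)$. So they are
unsatisfiable and have a ground superposition refutation with respect to
$\prec'$~\cite{BG94}.

We lift this refutation step by step, maintaining that each of its clauses has the
form $C\theta$ for a derived $\cc{t}{C}$ with $t\theta=l^*$. All inferences act on
whole atoms, hence never at or below a variable. The substitutions of the premises
unify both the atoms involved and the constraints. The ordering restrictions carry
over from $\prec'$ to $\prec$ by the implication above. The last step yields
$\cc{l'}{\Box}$ with $l'\theta=l^*$. Since $l'$ contains no new constant, $l$ is an
instance of $l'$.
\end{proof}

\begin{definition}[Scheme]
A \emph{scheme} for $N$ and $\Phi$ consists of a finite covering set $L$ and, for
each $l\in L$, a finite set $S_l\subseteq\T(\Sigma,\var(l))$ with
$N\models\bigwedge_{r\in S_l}\Phi(r)\to\Phi(l)$. It \emph{descends} along $<$ if
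$r<l$ for all $l\in L$ and $r\in S_l$.
\end{definition}

\begin{proposition}\label{prop:scheme}
Let $N$ and $\Phi$ be predicative. Then $\Phi$ is provable with $<$ if and only if
some scheme descends along $<$.
\end{proposition}
\begin{proof}
A descending scheme yields a proof by Lemma~\ref{lem:lift}. Conversely, take a
proof with pairs $R$ and covering set $L$. For $l\in L$, let
$A=\T(\Sigma,\var(l))$, and regard the variables of $l$ as constants. By
Lemma~\ref{lem:sound}, the set
$N\cup\{\neg\Phi(l)\}\cup\{\Phi(r)\mid r\in R^A(l)\}$ has no model on $A$. By
Herbrand's theorem, it is already unsatisfiable when $r$ is restricted to a finite
set $S_l\subseteq R^A(l)$. Each $(r,l)$ with $r\in S_l$ is an instance of a pair
in $R$, so $r<l$.
\end{proof}

For lower bounds we use that a finite proof can look ahead only a bounded number
of steps. Let $N=E\cup N_0$, where $E$ is a possibly empty set of equations and
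$N_0$ is predicative and definite. A \emph{deduction} over an algebra $A$ from
$Y\subseteq A$ is a finite tree of atoms with arguments in $A$. Each node is
either an \emph{assumption} $P(a)$ with $a\in Y$, or follows from its children by
an instance of a clause of $N_0$. Assumptions have height $0$, and every use of a
clause, including a fact, adds $1$.

\begin{lemma}\label{lem:bounded}
Suppose that a finite derivation for $N=E\cup N_0$ and $\Phi=P(x)$ uses the pairs
$R$ and yields $\cc{l}{\Box}$ for all $l\in L$. Then there is a number $K$ with
the following property. If $A\models E$ and $a$ is a value in $A$ of a member of
$L$, then $P(a)$ has a deduction of height at most $K$ over $A$ from $R^A(a)$.
\end{lemma}
\begin{proof}
For $l\in L$, let $F=\T(\Sigma,\var(l))/E$. The atoms deducible over $F$ from
$R^F([l])$ form a model of $N$. By Lemma~\ref{lem:sound}, $P([l])$ is among them.
Choose one deduction for each $l$, and let $K$ bound their heights. If $a$ is a
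value of $l$ in $A$, some homomorphism $F\to A$ maps $[l]$ to $a$. It maps the
chosen deduction to one of the required kind.
\end{proof}

\begin{example}\label{ex:piles}
Suppose that both $P(x)$ and $Q(x)$ are provable from $N_{\mathrm{pile}}$ with
$<$. Take a common bound $K$ from Lemma~\ref{lem:bounded}, and let
$t_i=f(s^i(0),s^{2K-i}(0))$ for $0\leq i\leq 2K$. For $i\geq K$, a deduction of
$P(t_i)$ of height at most $K$ cannot reach the fact $P(t_0)$. It therefore ends
in an assumption $P(t_j)$, and $t_j<t_i$. For $i\leq K$, the same holds with $Q$.
So $\{t_0,\dots,t_{2K}\}$ has no minimal element, which is impossible.

A scheme for $P(x)\wedge Q(x)$ is also a scheme for each conjunct, as one sees by
making the other predicate true everywhere. Hence the conjunction is not provable.
\end{example}

\section{Orderings for Problems without Equations}\label{sec:free}

In this section, $N$ and $\Phi$ are predicative. By Herbrand's theorem,
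$N\models_\Sigma\forall x.\Phi(x)$ holds if and only if $N\models\Phi(t)$ for all
ground terms $t$. In particular, this is a $\Pi^0_2$ condition.

\subsection{Numbers and Words}

Let all symbols of $\Sigma$ have arity at most one. The predicates may have any
arity. For a word $w=g_1\cdots g_j$ of unary symbols, $wt$ stands for
$g_1(\cdots g_j(t)\cdots)$. The \emph{length ordering} compares ground terms by
their number of unary symbols. Let $c$ be a new constant.

We compare the rule with a notion of proof that mentions no ordering. It allows
one first-order statement about $\Phi$ to be obtained from $N$. After that, any
correct reasoning about the fixed domain may be used.

\begin{definition}[Certificate]
Let $\Th$ be the first-order theory, with equality, of the algebra $\T(\Sigma)$. A
\emph{certificate} is a first-order sentence $\Psi(X)$ over $\Sigma$, equality and
a single unary predicate $X$ such that
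\begin{enumerate}
\item[(a)] $N\cup\Th\models\Psi(\Phi)$, where $\Psi(\Phi)$ has $\Phi(t)$ in place
  of each atom $X(t)$, and
\item[(b)] $\Psi(X)$ is false in $\T(\Sigma)$ for every proper subset $X$ of
  $\T(\Sigma)$.
\end{enumerate}
\end{definition}

If there is a certificate, then $\Phi$ holds everywhere in each model of $N$ on
$\T(\Sigma)$. So $N\models\Phi(t)$ for all ground terms $t$.

We will use Hanf's theorem in the following form~\cite{EF99}. Regard unary
functions as edge relations and constants as colors. For every sentence and every
degree bound there are numbers $\varrho,k\geq1$ such that two structures within
the bound, finite or not, agree on the sentence if each isomorphism type of
pointed ball of radius $\varrho$ occurs equally often in both, or at least $k$
times in both.

Call a word $w$ \emph{open} if
$N\cup\{\neg\Phi(wc)\}\cup\{\Phi(vc)\mid |v|<|w|\}$ is satisfiable.

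\begin{lemma}\label{lem:open}
If there is a certificate, then only finitely many words are open.
\end{lemma}
\begin{proof}
Assume that $\Psi$ is a certificate and infinitely many words are open. If
$w_1w_2$ is open, then so is $w_1$: reinterpret $c$ as $w_2c$. By K\"onig's lemma,
there is an infinite word $g_1g_2\cdots$ all of whose prefixes are open.

Let $A$ be the union of the chain of algebras $\T(\Sigma\cup\{c_j\})$, $j\geq0$,
in which $c_{j-1}$ is identified with $g_j(c_j)$. Give the element $vc_j$ the
\emph{level} $|v|-j$. This respects the identifications. Consider the instances of
$N$ over $A$, the formula $\neg\Phi(c_0)$, and the formulas $\Phi(a)$ for all $a$
of negative level. Finitely many of these mention only elements of one
$\T(\Sigma\cup\{c_j\})$, and they are satisfiable because $g_1\cdots g_j$ is open.
By propositional compactness, all of them hold in one model of $N$ on $A$. Let $X$
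be the set defined by $\Phi$ in this model. It contains $\T(\Sigma)$ and all
elements of negative level, but not $c_0$.

Disregarding $X$, a ball that contains no constant of $\Sigma$ is determined by
its radius and the outermost symbols of its center. Every such type occurs
infinitely often in $\T(\Sigma)$. The balls that contain a constant of $\Sigma$
are the same in $A$ and in $\T(\Sigma)$. So $A\models\Th$ by Hanf's theorem, and
$(A,X)\models\Psi$ by~(a).

We now copy the complement of $X$ into the fixed domain. Take $\varrho,k$ for
$\Psi$. The \emph{cone} of an element $a$ is the set of all $wa$. Let
$a_1,a_2,\dots$ list the elements of level $-2\varrho$. Their cones are disjoint
and together contain $A\setminus X$. Choose equally many ground terms
$t_1,t_2,\dots$ of length greater than $2\varrho+k$ with disjoint cones. This is
possible: with one unary symbol there is only one $a_i$, and with two distinct
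unary symbols $g,g'$ and a constant $b$, the terms $g'g^nb$ have disjoint cones.
Let
\[
  X'=\T(\Sigma)\setminus\{wt_i\mid wa_i\notin X\}.
\]
Compare the balls of radius $\varrho$ in $(A,X)$ and $(\T(\Sigma),X')$.
\begin{itemize}
\item An element outside $X$ or $X'$ has distance at least $2\varrho$ from the
  root of its cone. So a ball containing such an element lies inside that cone,
  and the map $wa_i\mapsto wt_i$ matches these balls one to one.
\item The balls containing a constant of $\Sigma$ are the same in both
  structures. They lie inside $X$ and $X'$, respectively.
\item Every remaining ball has the type of a constant-free ball of $\T(\Sigma)$
  on which the predicate is true throughout. Each such type occurs at least $k$
  times in both structures, at ground terms of lengths
  $\varrho+1,\dots,\varrho+k$.
\end{itemize}
Hence $(\T(\Sigma),X')\models\Psi$. Since $c_0\notin X$, the set $X'$ is a proper
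subset of $\T(\Sigma)$. This contradicts~(b).
\end{proof}

\begin{theorem}[Universality of Length]\label{thm:words}
Let $N$ and $\Phi$ be predicative, and let all function symbols have arity at most
one. The following are equivalent.
\begin{enumerate}
\item[(1)] $\Phi$ is provable with the length ordering.
\item[(2)] $\Phi$ is provable with some ordering.
\item[(3)] There is a certificate.
\item[(4)] $N\models_\Sigma\forall x.\Phi(x)$, and there is a number $d$ such that
  $N\cup\{\Phi(vc)\mid|v|<d\}\models\Phi(wc)$ for all words $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2). Given (2), take a descending scheme from
Proposition~\ref{prop:scheme}. Let $\Psi(X)$ be the universal closure of
$\bigwedge_{l\in L}\bigl(\bigwedge_{r\in S_l}X(r)\to X(l)\bigr)$. Condition~(a)
holds by the definition of a scheme. Condition~(b) holds because a minimal term
outside $X$ violates $\Psi$. This gives (3).

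Given (3), we have seen that $N\models_\Sigma\forall x.\Phi(x)$. By
Lemma~\ref{lem:open}, there is a $d$ such that no word of length at least $d$ is
open. Induction on $|w|$ then gives (4).

Given (4), let $L$ consist of the ground terms $t$ of length less than $d$, with
$S_t=\emptyset$, and of the terms $wx$ with $|w|=d$, with
$S_{wx}=\{vx\mid|v|<d\}$. This scheme descends along the length ordering, which
gives (1).
\end{proof}

In particular, the provable formulas are closed under conjunction here, in
contrast to Example~\ref{ex:piles}.

\begin{corollary}\label{cor:words}
Under the assumptions of Theorem~\ref{thm:words}, the following hold.
\begin{enumerate}
\item[(i)] Suppose that $\forall x.\Phi(x)$ follows from $N\cup\Th$ and structural
  induction axioms for first-order formulas, possibly with parameters, that are
  built from equations and instances of $\Phi$. Then $\Phi$ is provable with the
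  length ordering.
\item[(ii)] Provability is $\Sigma^0_1$-complete if $\Sigma$ has a unary symbol.
\item[(iii)] Provability is decidable if all predicates are unary.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The conjunction of the finitely many induction axioms used has the form
$J(\Phi)$, where $J(X)$ holds in $\T(\Sigma)$ for every $X$. So
$J(X)\to\forall x.X(x)$ is a certificate.

(ii) Schemes that descend along length can be enumerated. If $P$ does not occur in
$N$, then $P(x)$ is provable if and only if $N$ is unsatisfiable. The latter
problem is $\Sigma^0_1$-hard for predicative clauses with one unary function
symbol~\cite{BGG97}.

(iii) The second half of (4) says that there is a finite set $F$ of terms $vc$
such that every model of $N$ on $\T(\Sigma\cup\{c\})$ in which $\Phi$ holds on $F$
satisfies $\Phi$ on the cone of $c$. For unary predicates, this and the first half
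are monadic second-order sentences about finite unions of complete trees. They are
decidable by Rabin's theorem~\cite{Rabin69}.
\end{proof}

\begin{example}
Over $\{0,s\}$, let $N=\{\to Q(0,y),\ Q(x,s(y))\to Q(s(x),y)\}$ describe a loop
with an accumulator. Then $N\models_\Sigma\forall x.Q(x,0)$. For every $d$, the
least model of $N$ and the atoms $Q(s^i(c),0)$ with $i<d$ omits $Q(s^d(c),0)$. So
(4) fails. No ordering proves the conjecture, and no induction on formulas built
from atoms $Q(t,0)$ and equality proves it either. The accumulator has to be
generalized.
\end{example}

\subsection{Trees}\label{sec:trees}

Now let $\Sigma$ contain a constant $0$ and a symbol $f$ of arity at least two.
The pairs of a proof can then run a program.

A \emph{program} has finitely many labels and registers. Each label either halts
or carries one instruction. The instructions are the assignments $x:=0$, $x:=y$
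and $x:=x+1$, each with a next label, and the test, which decrements $x$ and jumps
to one label if $x>0$, and jumps to another label otherwise. Every primitive
recursive function has a \emph{subroutine} that computes it, touches its argument
registers only by copying from them, and reaches its exit from \emph{every}
configuration, including the unreachable ones. To obtain one, translate a loop
program~\cite{MR67} and give each loop a private counter. Termination from every
configuration follows by induction on the nesting of loops.

We write $\langle s,t\rangle=f(s,t,0,\dots,0)$ and define \emph{numerals} by
$\bar0=0$ and $\overline{n+1}=\langle\bar n,0\rangle$. Every ground term is given
a value: $\val(f(t,\dots))=\val(t)+1$, and $\val(g(\dots))=0$ for $g\neq f$. A
\emph{configuration} with label $q$ is a term
\[
  (q;t_1,\dots,t_m)=
  \langle\bar q,\langle t_1,\cdots\langle t_m,0\rangle\cdots\rangle\rangle .
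\]
An assignment at label $q$ becomes a \emph{transition} $l\Rightarrow r$ with
$l=(q;x_1,\dots,x_m)$, where $r$ has the next label and has $0$, $x_j$ or
$\langle x_i,0\rangle$ in the assigned register $i$. A test becomes one transition
for each $g\in\Sigma$. Its left side has $g(z_1,\dots,z_k)$ in the tested
register. Its right side has $z_1$ there if $g=f$, and the same term otherwise.

Transitions are applied at the root only. Their left sides are linear and pairwise
without common instances. On the values of the registers, they act exactly as the
program does. Fix a depth greater than the heights of all left sides, and let
$L_0$ be the set of cuts of this depth that are not instances of a left side. For
a program $\Pi$, let $N_\Pi$ consist of the clauses
\[
\begin{array}{r@{\;}l@{\qquad}l}
  P(r)&\to P(l) &\text{for each transition }l\Rightarrow r,\\
      &\to P(l) &\text{for each }l\in L_0,\\
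  G(z_1),\dots,G(z_k)&\to G(g(z_1,\dots,z_k)) &\text{for each }g\in\Sigma,\\
  G(x)&\to P(x).
\end{array}
\]
Here $G$ is the groundness predicate of Ganzinger and Stuber~\cite{GS92}. It makes
$\forall x.P(x)$ valid whatever the program does, and the strengthened formula
$P(x)\wedge G(x)$ is provable with the subterm ordering. On the other hand, $G(t)$
has a deduction of height at most $K$ over $\T(\Sigma)$ only if $t$ has height
less than $K$.

\begin{theorem}[Orderings for Trees]\label{thm:trees}
Fix a signature with a symbol of arity at least two, and consider predicative $N$
and $\Phi$.
\begin{enumerate}
\item[(1)] Every provable $\Phi$ is provable with a decidable ordering of height
  at most $\omega$.
\item[(2)] Provability is $\Sigma^0_3$-complete. Hardness holds for $\Phi=P(x)$
  and definite $N$ with two unary predicates $P,G$ such that $P(x)\wedge G(x)$ is
  provable with the subterm ordering.
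\end{enumerate}
\end{theorem}
\begin{proof}
A scheme determines a relation on ground terms, which leads from $l\theta$ to
$r\theta$ for $r\in S_l$. The scheme descends along some ordering if and only if
this relation is well-founded, and it then descends along the transitive closure.
Since $\var(r)\subseteq\var(l)$, each term has a finite, computable set of
successors. By K\"onig's lemma, the relation is well-founded if and only if the
tree of paths from each term is finite. This proves (1). It also shows that
well-foundedness is a $\Pi^0_2$ property of the scheme. As schemes can be
enumerated, provability is in $\Sigma^0_3$.

For hardness, consider a statement $\exists e\,\forall m\,\exists j.\,\chi(e,m,j)$
with $\chi$ primitive recursive. Call $e$ \emph{good} if
$\forall m\,\exists j.\,\chi(e,m,j)$. Let $\Pi$ be the following program, whose
first three registers are $e,n,k$:
\[
  0\colon\quad k:=k+1;\quad
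  \text{halt if }\forall m\leq n\;\exists j\leq k.\,\chi(e,m,j);\quad
  \text{go to }0.
\]
The condition is evaluated by a subroutine. The terms in the registers $e$ and $n$
never change. The program halts from every configuration in which the value of $e$
is good. If the value of $e$ is not good and that of $n$ is sufficiently large, it
runs forever from label $0$. Let $N$ consist of $N_\Pi$ and, for each label $q$,
the \emph{restart clause}
\[
  G(e'),\ P((0;e',n,0,\dots,0))\ \to\ P((q;e,n,k,\vec z\,)).
\]
We show that $P(x)$ is provable if and only if some number is good.

Let $e_0$ be good. Let $L$ be the set of all cuts of a depth so large that each
cut falls under exactly one of the following cases.
\begin{itemize}
\item The cut $l$ is an instance of a member of $L_0$. Let $S_l=\emptyset$.
\item A transition applies to $l$, and register $e$ of $l$ holds $\bar e_0$. Let
  $S_l$ consist of the successor of $l$.
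\item A transition applies to $l$, and no instance of $l$ has $\bar e_0$ in
  register $e$. Let $S_l$ consist of $(0;\bar e_0,t,0,\dots,0)$, where $t$ is the
  content of register $n$ in $l$.
\end{itemize}
This is a scheme, since $N\models G(\bar e_0)$. A path in its relation consists of
at most one restart followed by a run with $\bar e_0$ in register $e$. So all
paths are finite, and $P(x)$ is provable.

Now suppose that no number is good, but that $P(x)$ is provable with $<$. Take $K$
from Lemma~\ref{lem:bounded}. Choose $n_0\geq K$ so large that the run from
$(0;t,\bar n_0,0,\dots,0)$ is infinite whenever $\val(t)<K$. Let $Y$ be the set of
all configurations on these runs. Consider a deduction of height at most $K$ of
$P(a)$ with $a\in Y$, and suppose that it is not an assumption. Its last step is
not a fact, because a transition applies to $a$. It is not $G(a)\to P(a)$, because
$a$ contains $\bar n_0$. So it is a transition, or a restart with $\val(e')<K$. In
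both cases, its premise $P(a')$ has $a'\in Y$. By induction, the deduction uses an
assumption from $Y$. By Lemma~\ref{lem:bounded}, every element of the nonempty set
$Y$ thus has a smaller one in $Y$, a contradiction.
\end{proof}

\begin{corollary}
Over a signature with a symbol of arity at least two, let $<_0,<_1,\dots$ be a
uniformly decidable sequence of orderings. Then some predicative problem is
provable, but not with any $<_i$.
\end{corollary}
\begin{proof}
Whether a given scheme descends along $<_i$ is a $\Pi^0_1$ question. So
provability with some $<_i$ is in $\Sigma^0_2$.
\end{proof}

\section{Orderings for Problems with Equations}\label{sec:equations}

With equations, one element of $\I_N$ can be a value of a pattern $l$ in
infinitely many ways. A pair $(r,l)$ may then place infinitely many elements
directly below it, and K\"onig's lemma no longer applies. We show that a prover
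can be forced to use such pairs.

\subsection{Finite Proofs with Transfinite Orderings}

Let $\Sigma=\{0,\yes,f,\same\}$, where $f$ and $\same$ are binary, and let
\[
  E=\{\same(y,y)\approx\yes\}.
\]
The idea is that finitely many patterns cannot cover the terms $\same(s,t)$ with
$s\neq t$ and stay clear of the terms $\same(t,t)$. Pairs that are needed off the
diagonal therefore constrain the ordering on the diagonal, which the equation
collapses to a single element.

We extend the programs of Section~\ref{sec:trees} by two instructions, each given
by one transition. The instruction $v:=\yes$ stores the constant $\yes$ in
register $v$. The instruction $\mathit{unpack}$ applies only if register $v$
matches $\same(z,z')$. It stores $z$ in register $y$ and $0$ in register $v$. The
sets $L_0$ and $N_\Pi$ are defined as before.

Identify finite sequences of numbers with numbers by a standard bijective coding.
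Let $\ext(\sigma,b)$ be the sequence $\sigma$ extended by the exponent of $2$ in
$b+1$. Every one-element extension of $\sigma$ equals $\ext(\sigma,b)$ for
infinitely many $b$. For a nonempty primitive recursive tree $T$ of finite
sequences, let $\Pi$ be the following program:
\[
\begin{array}{ll}
0\colon&\text{if }n>0\text{, decrement }n\text{ and go to }0;
        \text{ otherwise go to }1\\[2pt]
1\colon&\mathit{unpack};\quad x:=\ext(x,y);\quad\text{halt if }x\notin T;\quad
        n:=y;\quad v:=\yes\text{ and go to }0.
\end{array}
\]
Label $0$ carries a single test. The function $\ext$ and membership in $T$ are
computed by subroutines that do not touch $v$. Let $N_T=E\cup N_\Pi$. The algebra
underlying $\I_{N_T}$ is $\T(\Sigma)/E$.

\begin{lemma}\label{lem:wf}
If $T$ is well-founded, then $P(x)$ is provable from $N_T$.
\end{lemma}
\begin{proof}
Consider the relation that leads from $[l\theta]$ to $[r\theta]$ for the
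transitions $l\Rightarrow r$. In a configuration, the equation applies only inside
registers, in either direction, and it does not change their values. An infinite
path in the relation therefore gives an infinite run of $\Pi$ on numbers, in which
$\mathit{unpack}$ loads an arbitrary number into $y$. The countdown and the
subroutines always terminate, so this run passes label $1$ infinitely often. Each
round from label $1$ extends $x$ to a longer sequence in $T$. This is impossible.

So the transitive closure of the relation is an ordering, and $r<l$ for all
transitions. The left sides together with $L_0$ are covering. Apply
Lemma~\ref{lem:lift} to $N_\Pi$, with $S=\{r\}$ for each transition
$l\Rightarrow r$ and with $S=\emptyset$ for each $l\in L_0$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $P(x)$ is provable from $N_T$ with $<$, even with a weakly covering set, then
$T$ is well-founded and its rank is at most the height of $<$.
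\end{lemma}
\begin{proof}
Let the proof use the pairs $R$ and the weakly covering set $L$. Take $K$ from
Lemma~\ref{lem:bounded}, and let $d$ exceed the heights of all members of $L$. Say
that a configuration \emph{waits at} $\sigma\in T$ if it has label $0$, register
$v$ holds $\yes$, all other registers hold numerals, and register $x$ holds
$\bar\sigma$. We prove the following claim.
\begin{quote}
If $w$ waits at $\sigma$ and $\sigma'$ is a child of $\sigma$ in $T$, then
$[w']<[w]$ for some $w'$ that waits at $\sigma'$.
\end{quote}
The lemma follows, because the least rank of a configuration that waits at a node
then decreases strictly from each node to its children.

Choose $b\geq\max(d,K)$ with $\ext(\sigma,b)=\sigma'$. Let $c$ be a new constant,
let $A=\T(\Sigma\cup\{c\})/E$, and abbreviate $\langle t,0\rangle$ by $s(t)$.
Obtain $t_0$ from $w$ by replacing $\yes$ with $\same(\bar b,s^d(c))$. The
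homomorphism $h\colon A\to\T(\Sigma)/E$ that sends $c$ to $\overline{b-d}$ maps
$[t_0]$ to $[w]$.

Let $t_0,t_1,\dots$ be the run from $t_0$, with transitions applied to terms and
no use of $E$. It counts down $n$, loads $\bar b$ into $y$, computes $\sigma'$ and
executes $v:=\yes$. Let $t_p$ be the result of this last step. Since register $n$
of $t_p$ holds $\bar b$, all of $t_p,\dots,t_{p+b}$ wait at $\sigma'$. A term
that contains neither $\yes$ nor a subterm $\same(t,t)$ is alone in its class.
This applies to $t_i$ for $i<p$. For $p\leq i\leq p+b$, the members of $[t_i]$
differ only in register $v$. We make two observations.

First, each $t_i$ with $i<p$ is an instance of a member of $L$. To see this,
replace $c$, if it is present, by $\tau=\same(0,\bar1)$. The resulting ground term
is alone in its class, so it is a syntactic instance of some $l\in L$. If $c$ was
present, then $\tau$ occurs exactly once, at depth greater than $d$. So it lies
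below a variable of $l$, and this variable occurs only once in $l$. Hence we can
put $c$ back and still have an instance of $l$.

Second, let $i<p+b$. A deduction of $P([t_i])$ over $A$ of height at most $K$ is
either an assumption or ends with the step from $P([t_{i+1}])$. Indeed, choose
terms for the variables of the clause used last, so that the argument of its head
becomes a member of $[t_i]$. Exactly one transition applies to such a member, and
it leads into $[t_{i+1}]$. For $i\geq p$, this is because the countdown ignores
$v$. So the clause is not a fact from $L_0$. It is not $G(x)\to P(x)$ either. A
deduction of $G([t_i])$ of height at most $K$ would exhibit a member of $[t_i]$ of
height less than $K$, whereas every member contains $\bar b$.

Now let $i<p$. By the first observation and Lemma~\ref{lem:bounded}, $P([t_i])$
has a deduction of height at most $K$ from $R^A([t_i])$. Since $i+K<p+b$, the
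second observation shows that $[t_j]\in R^A([t_i])$ for some $j$ with
$i\leq j\leq i+K$. Applying $h$ gives $h([t_j])<h([t_i])$, and in particular
$j>i$. Starting from $i=0$ and repeating this step, we reach some $j$ with
$p\leq j<p+b$. Then $w'=t_j$ is as claimed.
\end{proof}

\begin{theorem}[Orderings with Equations]\label{thm:equation}
Consider definite clause sets $N$ with equations. The following hold both for
covering and for weakly covering sets.
\begin{enumerate}
\item[(1)] Provability is $\Pi^1_1$-complete.
\item[(2)] Every provable $\Phi$ is provable with an ordering whose height is a
  computable ordinal.
\item[(3)] For every computable ordinal $\alpha$, some problem is provable, but
  only with orderings of height at least $\alpha$.
\end{enumerate}
The lower bounds hold for $\Phi=P(x)$ over $\{0,\yes,f,\same\}$, with two unary
predicates and $\same(y,y)\approx\yes$ as the only equation.
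\end{theorem}
\begin{proof}
A finite derivation with pairs $R$ is admissible for some ordering if and only if
the relation
$\{(s,t)\mid [s]\in R^{\I_N}([t])\}$ on ground terms is well-founded. In that case
its transitive closure induces such an ordering. The relation is recursively
enumerable, because equality in the least Herbrand model is. So its
well-foundedness is a $\Pi^1_1$ condition, and if it is well-founded, its height
is a computable ordinal. Both notions of coverage are arithmetical. This proves
(2) and the upper bound in (1).

Well-foundedness of primitive recursive trees is $\Pi^1_1$-complete, and the ranks
of the well-founded ones are unbounded in the computable ordinals~\cite{Rogers67}.
So the remaining claims follow from Lemmas~\ref{lem:wf} and~\ref{lem:rank}.
\end{proof}

Without the equation, every run of $\Pi$ is finite, because $\mathit{unpack}$ does
not apply to $\yes$. So $P(x)$ is provable from $N_\Pi$ for every tree $T$. The
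transfinite heights are thus the price of ordering elements instead of terms, and
adding an equation to a theory can destroy provability altogether.

The soundness theorem of \cite{HW10} is stated for saturated $N$. The lower bounds
of Theorems~\ref{thm:trees} and~\ref{thm:equation} persist for finite saturated
sets, with $Z\to P(x)$ in place of $P(x)$. Here $Z$ is a new nullary predicate,
which we add to the antecedent of every predicative clause. Let $\prec$ compare
all ground instances by a path ordering in which $Z$ is the greatest symbol. Then
the only possible inference within $N$ superposes the equation on itself and
yields a tautology. The proofs are unchanged: Lemma~\ref{lem:lift} applies as
before, and Lemma~\ref{lem:sound} is applied to models in which $Z$ is true.

\subsection{Infinitely Many Hypotheses}

The choice of the ordering is so delicate because proofs are finite. For
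comparison, say that $<$ \emph{excludes all counterexamples} to $\Phi$ if
$N\cup H$, together with all conclusions of the induction rule for $<$, has no
Herbrand model. If $N$ and $\Phi$ are predicative, this is equivalent to
$N\models_\Sigma\forall x.\Phi(x)$ for every ordering, since a model on
$\T(\Sigma)$ that has a counterexample has a minimal one. With equations, the rule
can detect that a model is not the minimal one.

\begin{proposition}
For a definite clause set $N$ without predicates, the following are equivalent,
where $\Phi$ ranges over the formulas without predicates such that
$\I_N\models\forall x.\Phi(x)$.
\begin{enumerate}
\item[(1)] For every $\Phi$, some ordering excludes all counterexamples.
\item[(2)] For every $\Phi$, every total ordering excludes all counterexamples.
\item[(3)] No Herbrand model of $N$ other than $\I_N$ has a congruence class in
  common with $\I_N$.
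\end{enumerate}
\end{proposition}
\begin{proof}
Clearly (2) implies (1). Suppose that (3) fails. Let $\M\neq\I_N$ share the class
of $t$ with $\I_N$, and let the ground equation $p\approx q$ hold in $\M$ but not
in $\I_N$. Take $\Phi=\neg(x\approx t\wedge p\approx q)$. In $\M$, the class of
$t$ is the only counterexample. With this value for $u$, a conclusion for a pair
$(r,l)$ can fail only if some $l\theta$ and $r\theta$ both lie in this class. That
contradicts $r<l$. So (1) fails.

Finally assume (3), and let $<$ be total. A Herbrand model $\M$ of $N$ with a
counterexample $a$ differs from $\I_N$. So $a$ is a union of at least two classes
of $\I_N$, and it contains ground terms $r<l$. The conclusions for $(r,l)$ say
that $\Phi(a)$ holds if $u$ has the value $a$. This proves (2).
\end{proof}

Condition (3) is a special case of congruence regularity~\cite{Thurston58}. It
holds whenever $N$ contains the axioms of groups or rings, because congruence
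classes are then cosets. It fails for the free constructors $0,s$ with
$N=\emptyset$, where all positive numbers can be identified.

\section{Conclusion}\label{sec:conclusion}

We have determined how much the induction rule of \cite{HW10} depends on its
ordering, for conjectures in one variable. For predicative problems on numbers and
words, a prover loses no theorem by fixing the length ordering, or by giving up
all induction formulas built from the conjecture other than the conjecture itself.
For trees, every effective supply of decidable orderings loses theorems. With
equations, no computable ordinal bounds the heights that are needed.

The closest studies of the limits of induction fix the induction principle and
vary the formulas. Hetzl and Wong~\cite{HetzlWong17} discuss why induction on the
goal alone does not suffice, and they separate several standard notions of
inductiveness in arithmetic. Hetzl and Vierling~\cite{HV22,HV23} obtain
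unprovability results for saturation-based provers by bounding the form of their
induction formulas. Our results instead range over all well-founded orderings.
Schemes are cover sets in the sense of Zhang, Kapur and
Krishnamoorthy~\cite{ZKK88}. Over $\{0,s\}$, induction along length is the
$k$-induction of Sheeran, Singh and St{\aa}lmarck~\cite{SSS00}, without the
simple path condition, and condition (4) of Theorem~\ref{thm:words} is the
familiar convergence of backward reachability. The contribution of that theorem is
that every other ordering, and every certificate, reduces to this case.

The degrees of termination problems are well known. Endrullis, Geuvers, Simonsen
and Zantema~\cite{EGSZ11} show that termination of rewriting is
$\Pi^0_2$-complete and that dependency pair problems are $\Pi^1_1$-complete. Apt
and Plotkin~\cite{AP86} show that programs with random assignment need all
computable ordinals, and the instruction $\mathit{unpack}$ imitates such an
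assignment. These results concern a given relation. Here the prover chooses the
relation. This accounts for the additional quantifier in Theorem~\ref{thm:trees},
and it is the reason why Lemma~\ref{lem:rank} has to rule out every cheaper
choice.

Two cases remain open. We have not classified signatures of maximal arity one in
the presence of equations. We have also not determined which orderings words need
when the conjecture has several variables. Theorem~\ref{thm:equation} moreover
suggests studying a variant of the rule that orders terms, as rewriting
induction~\cite{Reddy90} does, in place of elements of the minimal model.

\end{document}
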